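# Uniformly fast exact simulation of sums from black-box log-concave densities

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

We show that the sum of $n$ independent copies of a log-concave random variable can be generated exactly, in expected time bounded by a universal constant, when the normalized density is given in a black box and the mean is known. Real arithmetic has unit cost. Neither the density of the sum nor a characteristic function is computed. The result extends to finite or infinite centered sums of different log-concave variables with unnormalized densities. There, the means and variances must be known, and the variances must be sorted and summable, with partial sums that can be looked up and searched at unit cost. For identical summands, log-concavity can be replaced by an explicit bounded dominating curve with a finite moment of order above two, and the constant then depends on the curve. Three lower bounds show that this moment threshold cannot be lowered, that the mode cannot replace the mean, and that samples cannot replace density evaluations. Our constants are very large.

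**KEYWORDS** Random variate generation; Log-concavity; Sums of independent random variables; Rejection method; Expected time analysis; Lower bounds

**MATHEMATICS SUBJECT CLASSIFICATION** Primary 65C10; Secondary 60G50, 65C05, 68Q25

## 1. Introduction

A log-concave density $f$ on the line with mode $m$ and $M=f(m)$ satisfies

$$f(x)\le M\min\left(1,e^{1-|x-m|M}\right). \tag{1}$$

Rejection from this curve takes four iterations on average (Devroye 1984). Devroye (2025) showed that other side information serves as well: the mean $\mu$ can stand in for the mode, and the variance $\sigma^2$ for the normalization constant.

One of the motivating cases in that paper, its Example 7, is a sum

$$S_n=X_1+\cdots+X_n$$

of independent log-concave random variables, which one would like to generate without spending time $n$. The sum is log-concave, and its mean and variance are at hand. But the generators must evaluate the target density, and the density of $S_n$ is an $(n-1)$-fold integral. Usually one has a black box only for the densities of the summands.

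We prove that this black box is enough. Table 1 shows, for each of the six situations of Devroye (2025), whether sums can be generated in uniformly bounded time. They can precisely when the mean is known.

**Table 1.** Worst-case expected cost of one exact copy of $S_n$ for identically distributed log-concave summands.

| Name | Density of a summand | Known parameters | Cost |
|---|---|---|---|
| LC-$f$-$\mu$ | Normalized | $\mu$ | $O(1)$ |
| LC-$f$-$\mu$-$\sigma$ | Normalized | $\mu,\sigma$ | $O(1)$ |
| LC-$g$-$\mu$-$\sigma$ | Unnormalized | $\mu,\sigma$ | $O(1)$ |
| LC-$f$-$m$ | Normalized | $m$ | $\Omega(n^{1/5})$ |
| LC-$g$-$m$ | Unnormalized | $m$ | $\Omega(n^{1/5})$ |
| LC-$g$-$m$-$\sigma$ | Unnormalized | $m,\sigma$ | $\Omega(n^{1/5})$ |

When means and variances are known and the variances have been sorted, the summands may all be different, and there may be infinitely many of them, with summable variances. The output has exactly the right law, although on average only a bounded number of the densities is ever consulted. For identical summands with known mean, log-concavity can be replaced by an explicit bounded dominating curve with a finite moment of order $p>2$.

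Sums are a classical topic in random variate generation; see Devroye (1986, Sec. XIV.4). The closest earlier result is that of Devroye (1988), who obtained constant average time by rejection, with bounds of local limit type. That approach needs analytic access to the law of the sum, such as its characteristic function. Exact methods also exist for structured infinite sums, including many nonnegative infinitely divisible laws (Chi 2012) and Pólya–gamma laws (Windle, Polson, and Scott 2014). The black-box methods of Gilks and Wild (1992), Hörmann, Leydold, and Derflinger (2004) and Devroye (2025, 2026) evaluate the target density itself. Chewi et al. (2022) give lower bounds in such a model. We know of no earlier exact generator for $S_n$ that runs in time $o(n)$ from a black box for the density of a summand and its first moments.

Our method turns the replacement argument of Lindeberg (1922) into a pointwise inequality. We construct compactly supported, nearly gaussian functions $q_t$ such that $q_t$, convolved with the law of one small summand, dominates $q_{t'}$ for a later time $t'$. The masses of the $q_t$ stay bounded away from zero. So with probability bounded below, all remaining summands can be absorbed at once. Otherwise we jump to the first summand that is not absorbed, sample the difference between the two sides of the inequality, and start afresh.

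Several ingredients are borrowed. The restarts are a form of splitting (Athreya and Ney 1978; Nummelin 1978), decided after the fact as in Mykland, Tierney, and Yu (1995). Extracting a smooth component from the summands is a standard device for limit theorems in total variation; see Bally and Caramellino (2016). Unknown constants are handled with Bernoulli factories (Nacu and Peres 2005; Łatuszyński et al. 2011; Huber 2016).

Section 2 collects tools. Section 3 states the general theorem, Sec. 4 proves the inequality, and Sec. 5 gives the algorithm. Sections 6 and 7 treat log-concave and dominated densities. Sections 8 and 9 show what is lost without the mean and without the density.

## 2. Some useful properties of densities and coins

Real arithmetic, comparisons, integer parts, elementary functions, uniform random variates and black-box evaluations each take unit time. *Bounded time* means expected time at most a constant that depends only on the fixed parameters of the statement. We often use Wald's argument: if each call takes bounded time given the past, and the expected number of calls is bounded, then the total time is bounded. All calls use fresh randomness.

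A *$\lambda$-coin* is a Bernoulli($\lambda$) variate that can be generated in bounded time. The value of $\lambda$ need not be known.

A finite measure $\rho$, or its density, is *available at level $c$* if some bounded-time procedure either fails or returns a point, and returns a point in the set $B$ with probability $\rho(B)/c$. Levels are known numbers. A level can be raised by failing at random. If $\rho_1$ and $\rho_2$ are available at levels $c_1$ and $c_2$, then $\rho_1+\rho_2$ is available at level $c_1+c_2$.

**Lemma 1.** *Let $f$ be log-concave with mean $\mu$ and variance $\sigma^2$. Let $s=\sigma$ or $s=1/f(\mu)$, and put $h(y)=f(\mu+sy)/f(\mu)$. Then*

$$\frac1{30}\mathbf 1_{|y|\le1/30}\le h(y)\le22e^{-|y|/4},\qquad 1\le\int h\le5 .$$

*Proof.* Take $\mu=0$ and $\sigma=1$. We use the inequalities

$$\frac1{e\sqrt3}\le f(0)\le M\le1,\qquad M\ge\frac1{\sqrt{12}},\qquad |m|\le\sqrt3$$

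(Johnson and Rogers 1951; Bobkov and Ledoux 2019; see Devroye 2025, Sec. 2). With (1), they give $f(x)\le e^{3/2-|x|/\sqrt{12}}$, and so $f(x)/f(0)\le22e^{-|x|/4}$.

Next, $P\{X\ge0\}\ge1/e$ (Lovász and Vempala 2007, Lemma 5.4). Hence

$$P\{1/6<X\le4\}\ge\frac1e-\frac16-\frac1{16}>\frac4{30}.$$

Thus $f>1/30$ at some point beyond $1/6$. The same holds on the left, so $f/f(0)\ge f\ge1/30$ on $[-1/6,1/6]$ by unimodality. The claims follow from $1\le s\le e\sqrt3<5$ and $\int h=1/(sf(0))$. ■

Huber (2016, Theorem 1) gives an algorithm that turns a $\lambda$-coin into a $C\lambda$-coin, provided that $C\lambda\le1-\eta$ for known $C>1$ and $\eta>0$. It uses at most $9.5C/\eta$ flips on average, with bounded work per flip. The next two lemmas are standard in that subject.

**Lemma 2.** *Given a $\lambda$-coin and a constant $c$ with $0<c\le\lambda$, we have a $c/(2\lambda)$-coin.*

*Proof.* Since $(1-\lambda)/(1-c/2)\le1-c/2$, Huber's algorithm gives a coin with bias $(1-\lambda)/(1-c/2)$. Flip it $J$ times, where $P\{J=j\}=(c/2)(1-c/2)^j$ for $j\ge0$. All flips are heads with probability $(c/2)\sum_j(1-\lambda)^j=c/(2\lambda)$. ■

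**Lemma 3.** *Let $G(z)=\sum_jc_jz^j$ be entire, with $|G|\le K$ on the disc $|z|\le2W$, and let $c_j$ be computable in time $O(j+1)$. Given $W$ and a $w/W$-coin, we can generate in bounded time a random variable with mean $G(w)$ and absolute value at most $2K$.*

*Proof.* Let $P\{J=j\}=2^{-j-1}$ for $j\ge0$. Return $2^{J+1}c_JW^J$ if $J$ flips are all heads, and zero otherwise. The mean is $G(w)$. The bound is Cauchy's estimate $|c_j|\le K(2W)^{-j}$. ■

**Lemma 4.** *Let $0\le h\le g$, where both functions can be evaluated and $Z=\int h\ge1$ is unknown. Suppose that $I=\int(1+|y|^p)g(y)\,dy$ is a known finite constant, and that we can sample the density $(1+|y|^p)g(y)/I$ in bounded time. Put $f=h/Z$. Then we have a $1/(2Z)$-coin, $(1+|y|^p)f(y)$ is available at level $2I$, and $f$ can be sampled in bounded time.*

*Proof.* Draw $y$ from $(1+|y|^p)g(y)/I$ and keep it with probability $h(y)/g(y)$. This makes $(1+|y|^p)h(y)$ available at level $I$.

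Thinning further with probability $1/(1+|y|^p)$ is a rejection trial for $f$, with success probability $Z/I\ge1/I$. Lemma 2 turns that trial into a $1/(2Z)$-coin. Thinning the first procedure with this coin gives the remaining claim. ■

## 3. Weighted sums with a common variance

Let $1\le n\le\infty$. Consider weights $s_1\ge s_2\ge\cdots>0$, put $V_k=s_1^2+\cdots+s_k^2$ and $V_0=0$, and assume $V_n<\infty$. We call the weights *accessible* if the following can be looked up in unit time:

- the values $s_k$, $V_k$ and $V_n$;
- for $0\le x<V_n$, the index $k$ with $V_{k-1}\le x<V_k$.

Equal weights and geometric weights are accessible through closed formulas. An arbitrary finite list can be sorted and tabulated once, without any density evaluation. The second lookup is then a binary search, and our algorithm makes a bounded expected number of these.

Fix $p\in(2,3]$, $A\ge1$ and $\kappa,r>0$. Let $\xi_1,\xi_2,\ldots$ be independent, with mean zero and a common variance $\tau^2$ that need not be known. Their laws may differ. We assume the following, with time bounds that are uniform in $i$.

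**(A1)** The measure $(1+|y|^p)P\{\xi_i\in dy\}$ is available at level $A$.

**(A2)** We can generate in bounded time a copy of $\xi_i$ that is either *marked* or not. It is marked with probability at least $\kappa$. Given that it is marked, it is uniform on $[-r,r]$.

**Theorem 1.** *Under (A1) and (A2), and for accessible weights, $\sum_{i=1}^ns_i\xi_i$ can be generated exactly in expected time at most a constant. The constant depends only on $p,A,\kappa,r$ and the time bounds in (A1) and (A2).*

The proof takes up the rest of this section and the next two. Put

$$v=\frac{\tau^2}{4A},\qquad w=\frac1v,\qquad W=\frac{24A}{\kappa r^2}.$$

Since $\kappa r^2/3\le\tau^2\le A$, we have $v\le1/4$ and $4\le w\le W/2$. Define

$$\gamma_t(x)=t^{-1/2}e^{-wx^2/(2t)},\qquad \bar\gamma_t(x)=t^{-1/2}e^{-x^2/t}.$$

We can compute $\bar\gamma_t$, whose integral is $\sqrt\pi$. We cannot compute $\gamma_t$, because $w$ is unknown.

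**Lemma 5.** *We have a $4v$-coin, a $w/W$-coin, and a $\gamma_t(x)/\bar\gamma_t(x)$-coin, with time bounds that do not depend on $t$ or $x$.*

*Proof.* Call (A1) for $\xi_1$. If it returns $y$, declare heads with probability $y^2/(1+|y|^p)$. This is a $4v$-coin. As $4v\ge8/W$, Lemma 2 gives a $w/W$-coin.

Together they give a coin with bias $(1-2v)w/W=(w-2)/W\ge2/W$. Flip it until the first head, adding one standard exponential variate per flip. The total is exponential with rate $(w-2)/W$. It exceeds $Wx^2/(2t)$ with probability $\gamma_t(x)/\bar\gamma_t(x)$. ■

## 4. An inequality for one summand

Set $\beta=(p-2)/10$. For $t\ge1$, define

$$L(t)=t^{1/2+\beta},\qquad a(t)=\exp\left(\frac{t^{-2\beta}-1}{2\beta}\right),\qquad P_t(x)=a(t)\left(1-\frac{x^2}{L(t)^2}\right),$$

and

$$u_t=\gamma_tP_t,\qquad q_t=\max(u_t,0).$$

Note that $a'/a=-1/L^2$, and that $a$ decreases from $1$ to $a_\infty=e^{-1/(2\beta)}$. The substitution $x=z\sqrt t$ gives

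$$\int q_t=a(t)\int e^{-wz^2/2}\left(1-z^2t^{-2\beta}\right)_+dz\ \ge\ c_0\stackrel{\rm def}{=}a_\infty e^{-W/4}. \tag{2}$$

By Lemma 5 and rejection from $\bar\gamma_t$, the function $q_t$ is available at level $\sqrt\pi$.

**Theorem 2.** *There are constants $\varepsilon\in(0,1/2]$ and $C\ge\sqrt\pi$, computable from $p,A,\kappa,r$, with the following property. Let $t\ge1$, $0<d\le\varepsilon$ and $Y=d\xi_i/(2\sqrt A)$. Then*

$$\rho(x)\stackrel{\rm def}{=}E\,q_t(x-Y)-q_{t+d^2}(x)\ge0\qquad\text{for all }x,$$

*and $\rho$ is available at level $C\left(t^{-2\beta}-(t+d^2)^{-2\beta}\right)$, with a time bound that does not depend on $t$, $d$ or $i$.*

*Proof.* We have $EY=0$, $EY^2=vd^2$ and $|Y|\le d|\xi_i|$. Write

$$L=L(t),\qquad L_+=L(t+d^2),\qquad \ell=t/L,\qquad \delta=d^2/L^2 .$$

Then $1\le\ell\le\sqrt t\le L$ and $L\le L_+\le L+d^2\le5L/4$. Since $p\le3$, we have $p(1/2-\beta)\ge1+2\beta$, that is, $\ell^p\ge L^2$. Therefore

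$$(d/\ell)^p\le\varepsilon^{p-2}\delta. \tag{3}$$

Also, $t^{-2\beta}-(t+d^2)^{-2\beta}\ge2\beta d^2/L_+^2\ge\beta\delta$. So a level that is a constant multiple of $\delta$ suffices.

Write $\rho=\rho_{\rm in}+\rho_{\rm out}$, where

$$\rho_{\rm in}(x)=\mathbf 1_{|x|\le L_+}\left(E\left\{u_t(x-Y)\mathbf 1_{|Y|\le\ell}\right\}-u_{t+d^2}(x)\right),$$

$$\rho_{\rm out}(x)=E\,\psi(x-Y,Y),\qquad \psi(z,y)=q_t(z)-u_t(z)\mathbf 1_{|y|\le\ell,\ |z+y|\le L_+}.$$

*Step 1: large jumps and the edge of the support.* Clearly $\psi\ge0$. Let $\bar\psi(z,y)=\psi(z,y)\bar\gamma_t(z)/\gamma_t(z)$. This function does not involve $w$ and can be computed. For $y=d\xi/(2\sqrt A)$, we construct an explicit function $e_y(z)\ge\bar\psi(z,y)$ such that

$$\int e_y\le64e^4\delta\,(1+|\xi|^p). \tag{4}$$

If $|y|>\ell$, take $e_y=\bar\gamma_t$. By (3), its integral satisfies $\sqrt\pi\le\sqrt\pi\,|y/\ell|^p\le\sqrt\pi\,\delta|\xi|^p$.

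If $|y|\le\ell$, put $\omega=|y|+d\le2\ell$. Then $\psi(z,y)\ne0$ requires either $|z|<L$ and $|z+y|>L_+$, or $|z|>L$ and $|z+y|\le L_+$. In both cases $\big||z|-L\big|\le\omega$. On that set, $|P_t(z)|\le4\omega/L$ and $z^2\ge L^2-2L\omega\ge L^2-4t$, so

$$\bar\gamma_t(z)\le e^4t^{-1/2}e^{-L^2/t}\le e^4/L .$$

Take $e_y=4e^4\omega/L^2$ on that set and zero elsewhere. Its integral is at most $16e^4\omega^2/L^2\le16e^4\delta(1+|\xi|)^2$. This proves (4).

Now call (A1). If it returns $\xi$, draw $z$ with density proportional to $e_y$. Return $z+y$ with probability

$$\frac{\gamma_t(z)}{\bar\gamma_t(z)}\cdot\frac{\bar\psi(z,y)}{e_y(z)}\cdot\frac{\int e_y}{64e^4\delta(1+|\xi|^p)},$$

using Lemma 5 for the first factor. This makes $\rho_{\rm out}$ available at level $64e^4A\delta$.

*Step 2: the main term in the interior.* Fix $|x|\le L_+$ and put $\theta=x^2/L^2\le2$. Define

$$F(y)=\frac{u_t(x-y)}{\gamma_t(x)}=\exp\left(\frac{w(2xy-y^2)}{2t}\right)P_t(x-y),$$

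$$H(s)=\frac{u_{t+s}(x)}{\gamma_t(x)}=\sqrt{\frac t{t+s}}\,\exp\left(\frac{wx^2s}{2t(t+s)}\right)P_{t+s}(x).$$

Then $F(0)=H(0)$. Using $vw=1$, we find

$$\frac v2F''(0)=a(t)\left[\left(\frac{wx^2}{2t^2}-\frac1{2t}\right)(1-\theta)+\frac{2\theta}t-\frac v{L^2}\right],$$

$$H'(0)=a(t)\left[\left(\frac{wx^2}{2t^2}-\frac1{2t}\right)(1-\theta)+\frac{(1+2\beta)\theta}t-\frac{1-\theta}{L^2}\right].$$

Introduce the remainders

$$R(y)=F(y)\mathbf 1_{|y|\le\ell}-F(0)-F'(0)y-\tfrac12F''(0)y^2,\qquad \tilde R=H(d^2)-H(0)-H'(0)d^2 .$$

From $EY=0$ and $EY^2=vd^2$, we obtain

$$\frac{\rho_{\rm in}(x)}{\gamma_t(x)}=\delta\,a(t)\,Q(v)+E\{R(Y)-\tilde R\},\qquad Q(v)=1-v-\theta+(1-2\beta)\frac{x^2}t. \tag{5}$$

Since $x^2/t\ge\theta$ and $2\beta\theta\le2/5$,

$$\frac13\le Q(v')\le1+\frac{x^2}t\qquad\text{for all }v'\in[0,1/4]. \tag{6}$$

*Step 3: the remainders.* In the explicit formulas for $F$ and $H$, let $w$ be any complex number with $|w|\le2W$.

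For complex $|y|\le2\ell$, we have $|2xy-y^2|/(2t)\le6$ and $|P_t(x-y)|\le17$.

For complex $|s|\le\ell^2/2$, we have $\operatorname{Re}(t+s)\ge t/2$, so $H$ is analytic there. Moreover, $|x^2s/(2t(t+s))|\le2$, $|a(t+s)|\le e$ and $|x^2/L(t+s)^2|\le16$.

Thus $|F|$ and $|H|$ are at most $M_0=66e^{12W}$ on these discs. Cauchy's estimates give, for real $y$,

$$|R(y)|\le2M_0\min\left(|y/\ell|^3,|y/\ell|^2\right)\le2M_0|y/\ell|^p,\qquad|\tilde R|\le8M_0(d/\ell)^4\le8M_0(d/\ell)^p .$$

By (3), for $y=d\xi/(2\sqrt A)$ and all $|w|\le2W$,

$$|R(y)-\tilde R|\le8M_0\varepsilon^{p-2}\delta\,(1+|\xi|^p). \tag{7}$$

As a function of $w$, $R(y)-\tilde R$ is a linear combination of two exponentials and a quadratic polynomial, all with computable coefficients. Hence Lemma 3 applies to it.

*Step 4: a nonnegative estimate.* Return to the true value of $w$. Call (A1), and set $\Delta=0$ if it fails. If it returns $\xi$, let $\Delta$ be the estimate of $R(y)-\tilde R$ from Lemma 3, multiplied by $A/(1+|\xi|^p)$. Then $E\Delta=E\{R(Y)-\tilde R\}$, and (7) gives $|\Delta|\le16AM_0\varepsilon^{p-2}\delta$.

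Choose $\varepsilon\le1/2$ so that $16AM_0\varepsilon^{p-2}\le a_\infty/3$. Let $B$ be a $4v$-coin, and put

$$\Theta=\delta\,a(t)\,Q(B/4)+\Delta .$$

As $Q$ is affine, (5) and (6) yield

$$E\Theta=\frac{\rho_{\rm in}(x)}{\gamma_t(x)},\qquad0\le\Theta\le\delta\left(2+\frac{x^2}t\right).$$

In particular, $\rho_{\rm in}\ge0$, which proves the inequality.

Finally, draw $x$ with density proportional to $\bar\gamma_t(x)(2+x^2/t)$. This function has integral $5\sqrt\pi/2$, and the density is a mixture of a normal and a symmetrized Maxwell density. Fail if $|x|>L_+$. Otherwise generate $\Theta$, and return $x$ with probability

$$\frac{\gamma_t(x)}{\bar\gamma_t(x)}\cdot\frac{\Theta}{\delta(2+x^2/t)} .$$

This makes $\rho_{\rm in}$ available at level $5\sqrt\pi\,\delta/2$. ■

## 5. The algorithm

To apply Theorem 2, we need a first variable with density proportional to $q_1$, on a scale much larger than the remaining summands. The marked summands supply it.

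Put $k_0=2+\lfloor48A/(r\varepsilon)^2\rfloor$. Let $X$ be a sum of $k_0$ independent uniform variables on $[-c_i,c_i]$, $1\le i\le k_0$. Its density is

$$f_X(x)=\frac1{(k_0-1)!\prod_i2c_i}\sum_{e\in\{-1,1\}^{k_0}}\Big(\prod_ie_i\Big)\Big(x+\sum_ie_ic_i\Big)_+^{k_0-1},$$

which can be computed in constant time.

Let $2b$ be the standard deviation of $X$. Since $EX^4\le3(EX^2)^2$, the Paley–Zygmund inequality gives $P\{|X|>b\}\ge3/16$. Chebyshev's inequality gives $P\{|X|>8b\}\le1/16$. As $f_X$ is symmetric and unimodal, $14bf_X(b)\ge1/8$. Hence

$$q_1(x/b)\le\mathbf 1_{|x|\le b}\le112\,b\,f_X(x). \tag{8}$$

Suppose that $X$ is the sum of $k_0$ marked terms $s_i\xi_i$ with indices at most $j$. For $k\ge j$, put

$$t_k=1+4A(V_k-V_j)/b^2 .$$

For $k>j$, we can write $s_k\xi_k/b=d_k\xi_k/(2\sqrt A)$, where $d_k^2=t_k-t_{k-1}$. The weights are nonincreasing, so $4b^2\ge k_0r^2s_k^2/3$, and thus $d_k\le\varepsilon$. Let $\rho_k$ be the function of Theorem 2 for $t=t_{k-1}$, $d=d_k$ and $i=k$.

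**Algorithm SUM**

```
S ← 0, j ← 0
loop                                     (each pass is one round)
  1. X ← 0
     repeat  j ← j + 1, and generate ξ_j by (A2)
             if marked then X ← X + s_j ξ_j else S ← S + s_j ξ_j
             if j = n then return S + X
     until k_0 marks have been seen in this round

  2. compute b and f_X from the weights of the marked terms
     Pass ← true with probability q_1(X/b) / (112 b f_X(X))
     if not Pass then S ← S + X, and start a new round

  3. repeat  flip a fair coin
             heads: k ← n, and try q_{t_n} at level C
             tails: T ← U^(−1/(2β)), with U uniform on [0,1]
                    if T ≥ t_n then this try fails
                    else find k with t_{k−1} ≤ T < t_k
                         try ρ_k at level C (t_{k−1}^(−2β) − t_k^(−2β))
     until a try returns a point Z
     S ← S + bZ, j ← k                   (X is discarded)
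     if j = n then return S
```

When $n=\infty$, the assignment $k\leftarrow n$ means that no summands remain.

*Proof of Theorem 1.* The coin in step 2 exists by (8) and Lemma 5. Condition on the earlier rounds, on the marks of this round, and on its unmarked values. Then $X$ has density $f_X$. So we pass with probability $\int q_1/112$, and given a pass, $X/b$ has density $q_1/\int q_1$.

Let $\nu_k$ be the law of $b^{-1}\sum_{i>k}s_i\xi_i$. By the definition of $\rho_k$,

$$q_{t_{k-1}}*\nu_{k-1}=q_{t_k}*\nu_k+\rho_k*\nu_k .$$

Summing over $k$ and using $t_j=1$ gives

$$q_1*\nu_j=q_{t_n}+\sum_{k=j+1}^n\rho_k*\nu_k. \tag{9}$$

For $n=\infty$, this follows by a weak limit, because $q_{t_k}\to q_{t_n}$ in $L^1$ and $\nu_k$ tends to the point mass at zero. All terms in (9) are nonnegative.

One try in step 3 selects $\rho_k$ with probability $(t_{k-1}^{-2\beta}-t_k^{-2\beta})/2$. It therefore returns a point from that branch with subdensity $\rho_k/(2C)$. It returns a point from the heads branch with subdensity $q_{t_n}/(2C)$. By (9) and (2), its success probability is

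$$\frac{\int q_1}{2C}\ge\frac{c_0}{2C}.$$

By (9) again, the accepted $Z$, plus a fresh variable with law $\nu_k$, has density $q_1*\nu_j/\int q_1$. This is also the conditional density of $X/b$ plus a fresh variable with law $\nu_j$.

Every round therefore preserves the following property: the current $S$, plus fresh copies of the terms $s_i\xi_i$ with $i>j$, has the target law.

Given the past, a round either ends the algorithm in step 1, or reaches step 2. In the latter case it ends the algorithm with probability at least

$$\frac{\int q_1}{112}\cdot\frac{\int q_{t_n}}{\int q_1}\ge\frac{c_0}{112}.$$

The number of rounds thus has a geometric tail. Applying the preserved property after $N$ rounds and letting $N\to\infty$ shows that the output has exactly the target law.

Step 1 makes at most $k_0/\kappa$ calls on average, step 2 takes bounded time, and step 3 makes at most $2C/c_0$ tries on average. Each call and each try takes bounded time. ■

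## 6. When the summands are log-concave

**Theorem 3.** *There is a universal constant that bounds the expected time of an exact generator in each of the following situations, for all $1\le n\le\infty$.*

*(i) The $X_i$ are independent, with log-concave densities $f_i$ that are given in black boxes up to unknown constant factors. The means $\mu_i$ can be looked up in unit time, and the standard deviations $\sigma_1\ge\sigma_2\ge\cdots$ are accessible weights. The target is $\sum_{i=1}^n(X_i-\mu_i)$.*

*(ii) The $X_i$ are independent, with a common normalized log-concave density $f$ that is given in a black box. The mean $\mu$ is known, and the $s_i$ are accessible weights. The target is $\sum_{i=1}^ns_i(X_i-\mu)$.*

*Proof.* In (i), take $\xi_i=(X_i-\mu_i)/\sigma_i$ and $s_i=\sigma_i$. In (ii), take $\xi_i=f(\mu)(X_i-\mu)$, and divide the output by $f(\mu)$. In both cases the $\xi_i$ have mean zero and a common variance. Their densities are proportional to functions $h$ as in Lemma 1, which we can evaluate.

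Take $p=3$ and $g(y)=22e^{-|y|/4}$. Then $(1+|y|^3)g(y)$ is a multiple of a mixture of two symmetrized gamma densities, and Lemma 4 gives (A1).

For (A2), use ordinary rejection from $g$. Mark the result if the accepted point $(y,Ug(y))$ lies in the rectangle $[-1/30,1/30]\times[0,1/30]$. This rectangle lies under $h$, so we may take $r=1/30$ and $\kappa=1/2250$. Now apply Theorem 1. ■

This proves the first three rows of Table 1.

### 6.1. Example 1: sums of different variables

Consider any finite list of independent gaussian, logistic, beta and gamma variables, with all shape parameters at least one. Tabulate the sorted variances and the total mean once. Each exact copy of the sum then costs a bounded expected number of density evaluations, arithmetic operations and binary searches. No normalization constant is computed. This achieves the aim of Example 7 in Devroye (2025).

### 6.2. Example 2: stationary autoregressions

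For $0<\lambda<1$, the stationary law of $Z_{k+1}=\lambda Z_k+X_{k+1}$ is that of

$$\frac\mu{1-\lambda}+\sum_{i\ge1}\lambda^{i-1}(X_i-\mu).$$

Here $V_k=(1-\lambda^{2k})/(1-\lambda^2)$, which is inverted with a logarithm and an integer part. For log-concave innovations with a normalized black-box density and known mean, the stationary law can therefore be sampled exactly in time bounded uniformly over the density and over $\lambda$. The chain itself needs on the order of $1/(1-\lambda)$ steps to forget its starting point.

## 7. When only a dominating curve is known

We now drop log-concavity and keep the usual setting of the rejection method. The mean is known, and we take it to be zero.

**Theorem 4.** *Let $g$ be bounded, with $I=\int(1+|y|^p)g(y)\,dy<\infty$ for some $p\in(2,3]$. Suppose that $g$ can be evaluated and that $(1+|y|^p)g(y)/I$ can be sampled in bounded time. Let $h$ be any black-box function with*

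$$0\le h\le g,\qquad\int h\ge1,\qquad\int y\,h(y)\,dy=0 .$$

*Then the sum of $n$ independent variables with density $f=h/\int h$ can be generated exactly, in expected time bounded uniformly over $n$ and $h$.*

*Proof.* Let $\bar g=\sup g$. We first show that there are $k\ge2$ and $c>0$, depending only on $g$ and $p$, such that

$$f^{*k}\ge c\quad\text{on }[-1,1]. \tag{10}$$

This is a uniform local limit theorem of classical type (see Statulevicius 1965), and we include the argument.

Let $X$ have density $f\le g$ and characteristic function $\varphi$. Then $1/(12\bar g^2)\le\sigma^2\le I$ and $E|X|^p\le I$. For a suitable phase $\alpha$,

$$1-|\varphi(t)|=E\{1-\cos(tX-\alpha)\}.$$

With probability at least $1/2$, $|X|\le\sqrt{2I}$. The points $x$ of that range for which $tx-\alpha$ is within $\eta$ of $2\pi\mathbb Z$ have Lebesgue measure $O(\eta/\min(1,|t|))$. If $\eta$ is a small multiple of $\min(1,|t|)$, they carry probability at most $1/4$, and then $1-|\varphi(t)|\ge(1-\cos\eta)/4$. Together with Plancherel's identity and Taylor's formula, this gives

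$$|\varphi(t)|\le e^{-c'\min(1,t^2)},\qquad\int|\varphi|^2\le2\pi\bar g,\qquad\left|\varphi(t)-1+\tfrac12\sigma^2t^2\right|\le I|t|^p .$$

It follows that $\int|\varphi(t/\sqrt k)^k-e^{-\sigma^2t^2/2}|\,dt\to0$ uniformly in $f$. Indeed, the third bound handles $|t|\le T$ for any fixed $T$, the first handles $T<|t|\le\sqrt k$, and the first two handle $|t|>\sqrt k$. Fourier inversion now gives (10) for large $k$.

Group the summands in blocks of $k$, and generate the fewer than $k$ leftover terms directly. We check (A1) and (A2) for a block sum $\xi$.

For (A1), make $k$ calls to the procedure of Lemma 4 for $(1+|y|^p)f(y)$. If they return $x_1,\ldots,x_k$, return their sum with probability

$$\frac{1+|x_1+\cdots+x_k|^p}{k^p\prod_i(1+|x_i|^p)}\le1 .$$

This gives the level $A=k^p(2I)^k$.

For (A2), fix $x\in[-1,1]$ and generate $S_{k-1}$. Flip a coin with bias $h(x-S_{k-1})/\bar g$, and the $1/(2Z)$-coin of Lemma 4. Both are heads with probability $f^{*k}(x)/(2\bar g)\ge c/(2\bar g)$. Lemma 2 then gives a $c/(2f^{*k}(x))$-coin. Generate $\xi$ directly, and mark it if $|\xi|\le1$ and this coin, at $x=\xi$, shows heads. The marked values have subdensity $c/2$ on $[-1,1]$.

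Theorem 1 with equal weights completes the proof. ■

**Example 3: aggregate claims.** Fix a lognormal claim density $f$ with mean $\mu$, and take $g=h=f(\mu+\cdot)$ and $p=3$. The weighted density can be sampled by rejection, since $|x-\mu|^3\le x^3+\mu^3$ for $x>0$, and $x^3f(x)$ is a multiple of another lognormal density. So a sum of $n$ lognormal claims can be generated exactly in time bounded uniformly over $n$.

The exponent two in Theorem 4 is a true threshold.

**Theorem 5.** *Let $g\ge0$ be symmetric, with $1<\int g<\infty$ and $\int y^2g(y)\,dy=\infty$. Consider a black-box algorithm that generates $S_n$ exactly for all $n$ and all symmetric, compactly supported densities $f\le g$. Then for one such density, its expected number of evaluations tends to infinity with $n$.*

*Proof.* Choose $R$ with $\int_{-R}^Rg\ge1$, and let $f_0$ be the density proportional to $g\mathbf 1_{[-R,R]}$. Fix an integer $K$. For $D>R$, put

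$$g_D=g\,\mathbf 1_{R<|y|\le D}\Big/\int g .$$

Split $\{R<|y|\le D\}$ into symmetric sets $B_1,\ldots,B_K$ that carry equal shares of $\int y^2g_D$. As $\int g_D\le1$, there are disjoint symmetric sets $B_j'\subset[-R,R]$ with $\int_{B_j'}f_0=\int_{B_j}g_D$. Then

$$f_j=f_0(1-\mathbf 1_{B'_j})+g_D\mathbf 1_{B_j}$$

is an admissible density. Its variance is at least $K^{-1}\int y^2g_D$, which tends to infinity with $D$.

Fix $D$ large. By the central limit theorem, for all large $n$, each $f_j^{*n}$ is at total variation distance at least $1/2$ from $f_0^{*n}$.

Runs on $f_0$ and $f_j$ with the same random numbers coincide until a point of $B_j\cup B_j'$ is queried. So the run on $f_0$ queries that set with probability at least $1/2$. The $K$ sets are disjoint, and the expected number of evaluations is at least $K/2$ for all large $n$. As $K$ is arbitrary, the theorem follows. ■

## 8. An unknown mean

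For a single variate, either the mode or the mean suffices. For sums, the mode does not suffice, even with the variance and the normalization constant. The next theorem gives the last three rows of Table 1.

**Theorem 6.** *Suppose that an algorithm generates $S_n$ exactly for every log-concave $f$, given the mode, the variance and a black box for the normalized density. For all large $n$, its expected number of evaluations is at least $cn^{1/5}$ for some $f$, where $c>0$ is universal.*

*Proof.* We reduce to the familiar problem of estimating an average of signs (see Canetti, Even, and Goldreich 1995).

Let $K=D^2$, with $D\ge4$ even. Let $\chi$ be a smooth symmetric density supported on $[-1/2,1/2]$. For $1\le j\le K$, put

$$x_j=1+\frac{j-1/2}K,\qquad\chi_j(x)=K\chi(K(x-x_j)),\qquad\psi_j(x)=\frac{\chi_j(x)-\chi_j(-x)}{2x_j}.$$

Then $\int\psi_j=\int x^2\psi_j=0$ and $\int x\psi_j=1$. With $\phi$ the standard normal density and $e\in\{-1,1\}^K$, define

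$$f_e=\phi+c_1K^{-3}\sum_je_j\psi_j .$$

The perturbation lives on $1\le|x|\le2$, and it and its first two derivatives are $O(c_1)$. For a small universal $c_1$, therefore, $f_e$ is a log-concave density with mode zero.

Consider two hypotheses: $e$ is uniform among the vectors with $\sum_je_j=D$, or among those with $\sum_je_j=-D$. The mean is then $\pm\eta$, with $\eta=c_1K^{-5/2}$. The variance is $1-\eta^2$ under both.

Take $K$ as large as possible subject to $\eta\sqrt n\ge3$, so that $K$ is of order $n^{1/5}$. By Chebyshev's inequality, the sign of $S_n$ identifies the hypothesis with probability at least $8/9$.

Suppose that the expected number of evaluations is at most $N$ for every $f$. Stopping after $q=\lfloor9N\rfloor$ evaluations gives a test with error at most $2/9$ under each hypothesis. The two laws of its observations are thus at total variation distance at least $5/9$.

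Each evaluation reveals at most one sign. Assume $q\le K/4$, as otherwise we are done. Given the signs seen so far, a new sign is positive with a probability in $[1/8,7/8]$ under either hypothesis. The two probabilities differ by at most $4D/(3K)$. Each new sign hence adds at most

$$\left(\frac{4D}{3K}\right)^2\frac{64}{7}\le\frac{17}K$$

to the Kullback–Leibler divergence. Pinsker's inequality gives $(5/9)^2\le17q/(2K)$, so $q\ge K/28$. ■

## 9. When only samples are available

One might hope to replace the black box for $f$ by a generator for $f$. In the worst case, nothing then improves on adding $n$ variates.

**Theorem 7.** *Fix $n$. Suppose that an algorithm draws a random number $N$ of independent samples from an unknown density $f$, and returns an exact copy of $S_n$ whenever $f$ is log-concave with mean zero and variance one. Then $EN\ge n$ when $f$ is standard normal.*

*Proof.* Let $P$ and $E$ refer to the normal density $\phi$, with distribution function $\Phi$, and assume $EN<\infty$. We let $T\to\infty$.

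A normal variable conditioned on $[-T,T]$ has variance

$$\sigma_T^2=1-\frac{2T\phi(T)}{2\Phi(T)-1}.$$

Divide it by $\sigma_T$. The resulting density $f_T$ is admissible and is supported on $[-T',T']$, where $T'=T/\sigma_T$. Write $P_T$ for probabilities under $f_T$, and put $\eta=P\{|X_1|>T'\}\sim2\phi(T)/T$.

Let $D=\log(f_T/\phi)$ on $[-T',T']$, and $D=0$ elsewhere. Since $1-\sigma_T^2=O(T^2\eta)$, we have $\sup|D|=O(T^4\eta)$. Also $E\{e^{D(X_1)}-1\}=\eta$. Hence $ED(X_1)\ge\eta-O(T^8\eta^2)\ge0$ for large $T$.

Let $\mathcal A$ be the event that the output exceeds $T/2$ in absolute value. By exactness, $P(\mathcal A)\le2e^{-T^2/(8n)}$. Let $\mathcal B$ be the event that all samples drawn lie in $[-T',T']$. Then $P(\mathcal B^c)\le\eta\,EN$, and

$$P_T(\mathcal A)=E\left\{\mathbf 1_{\mathcal A\cap\mathcal B}\exp\Big(\sum_{i\le N}D(X_i)\Big)\right\}. \tag{11}$$

Put $J=\sum_{i\le N}(D(X_i)-ED(X_i))$. The exponential in (11) is at least $1+J$, and Wald's second identity gives $EJ^2=O(T^8\eta^2)$. By the Cauchy–Schwarz inequality,

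$$P_T(\mathcal A)\ge P(\mathcal A\cap\mathcal B)-\sqrt{P(\mathcal A)\,EJ^2}=P(\mathcal A\cap\mathcal B)-o(\eta).$$

Therefore

$$P(\mathcal A)-P_T(\mathcal A)\le\eta\,EN+o(\eta). \tag{12}$$

The left side of (12) is the same for all exact algorithms, so we may compute it for the one that adds $n$ samples. For that algorithm, (11) gives

$$P_T(\mathcal A)=P(\mathcal A\cap\mathcal B)\left(1+O(T^4\eta)\right)=P(\mathcal A\cap\mathcal B)+o(\eta).$$

Moreover, $\mathcal A\cap\mathcal B^c$ occurs if one sample exceeds $T'$ in absolute value and all others lie in $[-T/(2n),T/(2n)]$. This has probability $(n-o(1))\eta$. The left side of (12) is thus at least $(n-o(1))\eta$, and $EN\ge n$. ■

## 10. Conclusion

Given a normalized log-concave density in a black box and its mean, a sum of any number of independent copies can be generated exactly in bounded expected time. With known means and accessible variances, the summands may be different and infinite in number. Neither the mean nor the access to the density can be dispensed with.

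We have not tried to control the constants. Those in the proof are far too large for practical use, and finding functions $q_t$ that give a competitive generator is a natural next step. Theorems 4 and 5 leave open the dominating curves that have a finite second moment but no higher one. Our argument also needs the variances of different summands to be known up to a common factor, and it does not treat lattice or vector-valued summands.
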